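\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calW}{{\cal W}}
\allowdisplaybreaks

\begin{document}
\title{The Redundancy of Lempel--Ziv $D$-Semifaithful Codes\\
for Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two $d$-semifaithful codes based on the 1978 Lempel--Ziv (LZ)
algorithm. The first, due to Yang and Kieffer, selects the reproduction with
the shortest LZ codeword among those that meet the distortion constraint. The
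second, due to Merhav, draws a random codebook from the LZ distribution. For
every finite-alphabet memoryless source, every bounded additive distortion
measure, and every fixed distortion level $0<D<D_{\max}$, we prove that with
high probability the length of the first code is
$$nR(D)\left[1+\frac{\frac12\ln\ln n-\ln\ln\ln n+O(1)}{\ln n}\right],$$
whereas that of the second is $nR(D)[1+\Theta(1/\ln n)]$. Thus, the factor
$\ln\ln n$, which is absent from the redundancy of lossless LZ coding, is
unavoidable in the lossy case, even with exhaustive search, and random coding
removes it. For these sources, this determines up to $O(n/\ln n)$ how far
Merhav's inequality between the two code lengths can be improved.\\

\noindent
{\bf Index Terms:} lossy compression, rate-distortion theory, redundancy,
Lempel--Ziv algorithm, random coding.
\end{abstract}

\section{Introduction}

We consider variable-rate lossy compression of finite-alphabet memoryless
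sources by $d$-semifaithful codes, that is, codes that reproduce every source
vector of length $n$ within distortion $nD$. The benchmark for the code length
is $nR(D)$, where $R(D)$ is the rate-distortion function \cite{Berger71},
\cite{Gallager68}, and the excess over this benchmark is the redundancy. Under
regularity conditions, codes designed for memoryless sources attain an expected
redundancy of order $\ln n$; see, e.g., \cite{YS93}, \cite{ZYW97}, and the
recent work \cite{Fan26}. Mahmood and Wagner \cite{MW21} and Merhav
\cite{Merhav22} obtained logarithmic redundancy also when the decoder knows
neither the source nor the distortion measure, the latter with respect to
(w.r.t.) the empirical rate-distortion function.

The last section of \cite{Merhav22} turns to two codes that are based on the
Lempel--Ziv (LZ) algorithm \cite{ZL78}, and whose decoders are again
independent of the source and of the distortion measure. Let $LZ(\by)$ be the
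LZ code length of $\by$, in nats, and let $\calS(\bx)$ be the set of
reproduction vectors within distortion $nD$ of $\bx$. The first code, which
goes back to Yang and Kieffer \cite{YK96}, searches $\calS(\bx)$ for its most
compressible member. Its length is
\begin{equation}
L_{\min}(\bx)\dfn\min_{\by\in\calS(\bx)}LZ(\by).
\end{equation}
The second code draws its codewords independently under
$W(\by)\propto e^{-LZ(\by)}$ and sends the index of the first one in
$\calS(\bx)$. Up to an additive $O(\ln n)$, it achieves the length
\cite[Theorem 2]{Merhav23}
\begin{equation}
L_{\rm rc}(\bx)\dfn-\ln W[\calS(\bx)].
\end{equation}
It is shown in \cite{Merhav22} that
\begin{equation}
\label{merhav}
L_{\rm rc}(\bx)\le L_{\min}(\bx).
\end{equation}
The two codes are then compared in terms of their computational complexity, and
their redundancies are not analyzed. The size of the gap in (\ref{merhav}) is
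discussed again in \cite{Merhav23} and in \cite[eqs.\ (20), (21)]{Merhav24}.

In this paper we evaluate both sides of (\ref{merhav}) for memoryless sources.
We assume only that the alphabets are finite, that the distortion measure is
additive and bounded, and that $D$ is fixed and lies strictly between the
smallest achievable distortion and the level at which $R(D)$ vanishes. We prove
that with high probability,
\begin{eqnarray}
L_{\min}(\bX)&=&nR(D)+\frac{nR(D)}{\ln n}
\left[\frac12\ln\ln n-\ln\ln\ln n+O(1)\right],\label{intro1}\\
L_{\rm rc}(\bX)&=&nR(D)+\Theta\left(\frac{n}{\ln n}\right).\label{intro2}
\end{eqnarray}
Hence the redundancy of exhaustive search exceeds that of random coding by an
unbounded factor, and neither code approaches logarithmic redundancy. The main
result is (\ref{intro1}). Its remainder is of the order of one bit per phrase,
which is the level at which implementations of the LZ algorithm differ from one
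another.

Yang and Kieffer \cite{YK96} established the leading term of (\ref{intro1}),
for all stationary ergodic sources. We are not aware of an earlier
determination of the order of the next term. In lossless coding, the
$O(n\ln\ln n/\ln n)$ redundancy bound of \cite{PWZ92} was improved to
$O(n/\ln n)$ by Louchard and Szpankowski \cite{LS97} and by Savari
\cite{Savari97}. The upper bound in (\ref{intro2}) follows easily from this
improvement, whereas (\ref{intro1}) shows that the search code admits no such
improvement. For a different lossy LZ algorithm, which uses a fixed database of
size $m$, a per-letter redundancy of order $\ln\ln m/\ln m$ was suggested
heuristically by Kontoyiannis \cite{Kontoyiannis99}.

The terms of (\ref{intro1}) have the following interpretation. There are about
$nR(D)/\ln n$ phrases, and their length is of order $\ln n$. A block code of
this length loses about $\frac12\ln\ln n$ nats \cite{ZYW97}. The encoder,
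however, has two further freedoms, since it chooses both the dictionary and the
phrase boundaries after seeing the entire source vector. We show that these
freedoms are together worth at most $\ln\ln\ln n+O(1)$ nats per phrase, and
that the choice of the boundaries attains this gain. The mechanism was
suggested by the exponential model of Brunet, Derrida, Mueller and Munier
\cite{BDMM07}, in which a branching random walk that retains $N$ particles
advances at speed about $\ln\ln N$. The direct part also uses soft covering
\cite{Wyner75}, its connection with lossy coding through transportation
distances \cite{SV96}, and the standard device of steering the LZ parsing by
concatenating prefixes (see, e.g., \cite{LP17}).

The paper is organized as follows. Section \ref{nps} contains the notation and
the assumptions. In Section \ref{frame}, we construct a random dictionary and
prove the central lemma, which concerns a short run of consecutive phrases. In
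Section \ref{main}, we state and prove (\ref{intro1}). In Section \ref{rc}, we
prove (\ref{intro2}) and compare the two codes.

\section{Notation and Problem Setting}
\label{nps}

Vectors are written in boldface, and $\bx_I$ is the restriction of $\bx$ to an
interval $I$. Expectation is denoted by $\bE$, and $[v]_+=\max\{0,v\}$. All
code lengths are in nats.

The source $\bX=(X_1,\ldots,X_n)$ is i.i.d.\ under a distribution $P$ that is
positive on a finite alphabet $\calX$. The reproduction alphabet $\calY$ has
$J$ letters. The distortion measure $d:\calX\times\calY\to[0,\infty)$ is
normalized, as in \cite{Merhav22}, so that $\min_yd(x,y)=0$ for all $x$. It is
extended additively to vectors, and
$\calS(\bx)=\{\by:~d(\bx,\by)\le nD\}$. Throughout, $P$, $d$ and $D$ are fixed,
and
\begin{equation}
\label{range}
0<D<D_{\max}\dfn\min_y\bE\{d(X,y)\},
\end{equation}
so that $R\dfn R(D)>0$.

We use the parametric solution of the rate-distortion problem
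\cite[Sect.\ 2.5]{Berger71}, \cite[Sect.\ 9.4]{Gallager68}. Under
(\ref{range}), there exist $0<s<\infty$ and a distribution $Q$, with support
$\calY_0\subseteq\calY$, such that the function
$$\imath(x;y)\dfn-sd(x,y)-\ln\sum_{y'}Q(y')e^{-sd(x,y')}$$
satisfies
\begin{equation}
\label{kkt}
\sum_xP(x)e^{\imath(x;y)}\le1\quad\mbox{for all $y\in\calY$, with equality on
$\calY_0$,}
\end{equation}
and such that $\pi(x,y)\dfn P(x)Q(y)e^{\imath(x;y)}$ satisfies $\bE_\pi d=D$
and $\bE_\pi\imath=R$. We fix one such pair $(s,Q)$; uniqueness is not needed.
The distribution $\pi$ has marginals $P$ and $Q$, it is positive on
$\calX\times\calY_0$, and it is not a product. In particular,
$|\calY_0|\ge2$, and the entropy of $Q$ satisfies $H(Q)>R$.

We call $\imath(\bx;\by)=\sum_t\imath(x_t;y_t)$ the {\em score} of $\by$. The
quantity $\jmath(x)\dfn\imath(x;y)+s[d(x,y)-D]$ does not depend on $y$.
Therefore,
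\begin{equation}
\label{identity}
\imath(\bx;\by)+s[d(\bx,\by)-nD]=\sum_{t=1}^n\jmath(x_t),\qquad
\bE\{\jmath(X)\}=R,
\end{equation}
and so, small distortion is equivalent to a large score.

The incremental parsing of \cite{ZL78} cuts $\by$ into phrases, each being the
shortest string that is not an earlier phrase, except possibly for the last
one. If there are $c=c(\by)$ phrases, then
\begin{equation}
\label{lzlength}
LZ(\by)=\ln2\cdot\sum_{i=1}^{c}\lceil\log_2(iJ)\rceil=c\ln c+O(c).
\end{equation}
These lengths satisfy Kraft's inequality on $\calY^n$. We also recall that a
string of length $k$ contains $O(k/\ln k)$ disjoint distinct phrases.

Finally, let
\begin{equation}
\lambda\dfn\ln n,\qquad\rho_n\dfn\frac12\ln\lambda-\ln\ln\lambda.
\end{equation}
All statements refer to sufficiently large $n$. The positive constants $C$ and
$\epsilon$, which may change from line to line, and the constants implied by
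$O(\cdot)$, depend only on $(P,d,D)$. A quantity is {\em negligible} if it
decays faster than every power of $1/\lambda$. An event holds {\em with high
probability} if its probability is at least $1-e^{-\epsilon n/\lambda^2}$.

\section{The Score of a Single Frame}
\label{frame}

This section provides the main tool for the direct part. A frame is a run of
phrases with a fixed total length, whose order, and hence whose boundaries, the
encoder is free to choose. We first describe the dictionary from which the
phrases are taken.

Since $\pi$ is not a product, there is a matrix $\delta$ on
$\calX\times\calY_0$, whose non-zero entries are two $+1$'s and two $-1$'s and
whose row and column sums vanish, such that
$\sigma\dfn\langle\delta,\imath\rangle>0$. Define also
$$\beta=\sum_xP(x)\Big[\sum_yQ(y)e^{\imath(x;y)/2}\Big]^2,\qquad
\chi(x,x')=\sum_yQ(y)e^{[\imath(x;y)+\imath(x';y)]/2},$$
and $\beta'=\sum_{x,x'}P(x)P(x')\chi(x,x')$. By the Cauchy--Schwarz inequality,
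$\chi(x,x')\le\chi(x,x)=1$, and since $R>0$, both $\beta$ and $\beta'$ are
smaller than one. Fix an integer $q$ such that $\beta^q\le1/4$ and
$\max_yQ(y)^q\le1/4$, and let
$$B=\lfloor\lambda^{1/10}\rfloor,\qquad g=\lceil3\log_2\lambda\rceil,\qquad
\alpha_b=b+2Bb^2,\quad b=1,\ldots,B.$$
The sum $\alpha_b+\alpha_{b'}$ determines $b+b'$ and $b^2+b'^2$, and hence it
determines $\{b,b'\}$. Let $\ell$ and $G$ be integers with
\begin{equation}
\label{standing}
|\ell-\lambda/R|\le\lambda^{0.4},\qquad n/\lambda^5\le G\le n.
\end{equation}
Note that $\alpha_b\le3\lambda^{0.3}$ and $\sum_b\alpha_b<\ell$.

\medskip\noindent
{\em The forest.} There are $B$ classes, each consisting of $G$ independent
binary trees with generations $0,1,\ldots,g$. Every node carries a word. The
root of a tree of class $b$ carries a {\em trunk} of $\ell+\alpha_b$ letters,
i.i.d.\ under $Q$. The two children of a node extend its word by two blocks of
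$q$ letters, drawn as follows, independently at each node. Divide a circle of
unit circumference into half-open arcs of lengths $Q^q(\cdot)$. Draw one
uniform point, and a second point displaced from it by an independent amount,
uniform in $[1/4,3/4]$. The arcs containing these points give the two blocks.
Thus, the blocks are distinct, each is distributed as $Q^q$, and their joint
law is at most $2Q^q\times Q^q$. Every word of the forest is i.i.d.\ under $Q$,
and its length is $\lambda/R+O(\lambda^{0.4})$.

\medskip\noindent
{\em Frames.} Fix a generation, and suppose that each of its nodes has a
{\em tag}, which is a string that may depend on the forest. All tags have a
common length, at most $q$. A {\em frame} is obtained by selecting one node of
this generation from each class, and concatenating their words in any order,
each followed by its tag. All frames have the same length, $N=O(B\lambda)$.

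\begin{lemma}
\label{framelemma}
Let the assumptions of Section \ref{nps} and (\ref{standing}) hold. For each
class $b$, let $\calW_b$ be a deterministic set of $m\ge G/\lambda$ nodes of
the given generation. Then for every realization of the forest, there is a
joint distribution of $\bX\sim P^N$ and a frame $\bY$, under which the selected
nodes are independent and uniform on $\calW_1,\ldots,\calW_B$, such that
\begin{equation}
\label{framescore}
\bE\{\imath(\bX;\bY)\}\ge B\,[\ln(mB)-\rho_n-C],
\end{equation}
where the expectation includes the randomness of the forest.
\end{lemma}

\noindent
{\em Discussion.}

\noindent
1. The marginals in Lemma \ref{framelemma} are exact. This matters because the
LZ algorithm allows each string to be a phrase only once, so words have to be
drawn without replacement. Exact uniformity keeps the set of unused nodes
independent of the letters that they carry.

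\noindent
2. Under $\pi$, the score of a word fluctuates on the scale $\sqrt\lambda$.
Confining it to an interval of constant length costs $\frac12\ln\lambda$ nats.
We will instead let the {\em cumulative} score wander in a strip whose width is
of order $\ln\lambda$, which returns $\ln\ln\lambda$ nats per phrase.

\medskip
The confinement is carried out by the following auxiliary lemma.

\begin{lemma}
\label{kernel}
Let $h$ be the length of a word of the forest, and let
$|a-\lambda|\le\lambda^{0.4}$. Let $\bX\sim P^h$ and $\bY\sim Q^h$ be
independent of each other and of the forest. There exist functions $f_u\ge0$ on
$\calX^h\times\calY_0^h$, indexed by the integers $|u|\le\ln^2\lambda$, with
the following properties.
\begin{enumerate}
\item[(a)] $\bE f_u(\bx,\bY)\le1$ and $\bE f_u(\bX,\by)\le1$ for all $\bx$ and
$\by$, and $1-\bE f_u(\bX,\bY)$ is negligible.
\item[(b)] $\bE\{f_u(\bX,\bY)\,\imath(\bX;\bY)\}\ge
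a+\sigma u-\frac12\ln\lambda-C$.
\item[(c)] Let $\bw$ and $\bw'$ be the random words, of length $h$, at two
nodes of one tree (possibly the same node). For all $\bx$ and $\bx'$,
$$\bE\{f_u(\bx,\bw)f_{u'}(\bx',\bw')\}\le
e^{a+C\ln^2\lambda}\prod_{t=1}^{\ell}\chi(x_t,x'_t).$$
\item[(d)] If the last common ancestor of these two nodes is $i\ge0$
generations back, then
$$\sum_{u'}e^{-\sigma(u+u')/2}\,\bE\{f_u(\bX,\bw)f_{u'}(\bX,\bw')\}\le
Ce^a4^{-i}.$$
\end{enumerate}
\end{lemma}

\noindent
{\em Proof of Lemma \ref{kernel}.}
We identify a joint type with its matrix of counts, $\tau$, and write
$\pi^h(\tau)$ for the probability of its type class. Partition the integer
matrices on $\calX\times\calY_0$ whose entries sum to $h$ into lines,
$L=\tau+\mathbb{Z}\delta$. Let $r_L$ be the Euclidean distance from $h\pi$ to
the real line through $L$. We retain only the lines with
$r_L\le\sqrt h\ln\lambda$. By Hoeffding's inequality, the other lines have
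negligible probability under $\pi^h$.

For a constant $A$, to be chosen shortly, let
$$\psi_L=a-\tfrac12\ln h-A(1+r_L^2/h).$$
On each retained line, let $\tau_{L,0}$ be the unique point with
$\psi_L-\sigma<\langle\tau_{L,0},\imath\rangle\le\psi_L$, and let
$\tau_{L,u}=\tau_{L,0}+u\delta$. The point of the real line nearest to $h\pi$
has score $hR+O(r_L)$, while $\psi_L+\sigma u=hR+o(\sqrt h)$. Hence
\begin{equation}
\label{near}
\|\tau_{L,u}-h\pi\|\le C(r_L+\sqrt h),
\end{equation}
where $C$ does not depend on $A$. In particular, all entries of $\tau_{L,u}$
are positive. For a pair $(\bx,\by)$ of type $\tau_{L,u}$, define
$$f_u(\bx,\by)=e^{\imath(\bx;\by)}\cdot\frac{\pi^h(L)}{\pi^h(\tau_{L,u})},$$
and let $f_u=0$ on all other pairs.

The measure $\mu_u=f_u\cdot(P^h\times Q^h)$ is obtained from $\pi^h$ by
deleting the lines that are not retained, and moving the mass of each retained
line $L$ uniformly onto the type class of $\tau_{L,u}$. The marginal types are
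constant along a line, and both measures are exchangeable, so this move changes
neither marginal. This proves (a). Part (b) follows from the definition of
$\tau_{L,u}$, because under $\pi^h$,
$\bE r_L^2\le\bE\|\tau-h\pi\|^2\le h$.

Let $k=|\calX|\cdot|\calY_0|$. By Stirling's formula, for
$\|\tau-h\pi\|\le h^{2/3}$,
$$\epsilon\,e^{-C\|\tau-h\pi\|^2/h}\le h^{(k-1)/2}\,\pi^h(\tau)\le
Ce^{-\epsilon\|\tau-h\pi\|^2/h},$$
and the remaining types have negligible total probability. Summing along a line
gives $\pi^h(L)\le Ch^{-(k-2)/2}$. Together with (\ref{near}), this yields
$f_u\le e^{\imath}\sqrt h\,e^{C(1+r_L^2/h)}$ on the type class of
$\tau_{L,u}$. We take $A$ to be this last constant $C$, and obtain
\begin{equation}
\label{twobounds}
f_u\le e^{a+\sigma u},\qquad f_u\le e^{\imath+C\ln^2\lambda}.
\end{equation}
The geometric mean of these bounds gives
$f_u\le e^{(a+\imath)/2+C\ln^2\lambda}$. Apply this to both factors in (c).
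Each letter of the common trunk contributes $\chi(x_t,x_t')\le1$, and the
remaining letters, at most $gq$ in number, contribute $e^{O(\ln\lambda)}$. This
proves (c).

For (d), suppose that $f_u(\bX,\bw)$ and $f_{u'}(\bX,\bw')$ are both positive.
The two count matrices differ by $O(\ln\lambda)$, and so do the corresponding
distances $r_L$. The two values of $\psi_L$ therefore differ by $o(1)$, and
$$\sigma(u'-u)\le\imath(\bX;\bw')-\imath(\bX;\bw)+C.$$
The functions $f_{u'}$ have disjoint supports. Thus, by the first bound in
(\ref{twobounds}), the sum in (d) is at most
$$Ce^a\,\bE\left\{f_u(\bX,\bw)\,
e^{[\imath(\bX;\bw')-\imath(\bX;\bw)]/2}\right\}.$$
The exponent involves only the last $iq=O(\ln\lambda)$ coordinates. Under
$\mu_u$, the last $iq$ pairs of $(\bX,\bw)$ are sampled without replacement
from a type with $\tau/h=\pi+O(\ln\lambda/\sqrt\lambda)$, so their law is at
most $2\pi^{iq}$. Given $(\bX,\bw)$, the law of the last $iq$ letters of $\bw'$
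is at most $2Q^{iq}$. The expectation is therefore at most
$4\beta^{iq}\le4\cdot4^{-i}$. This completes the proof of Lemma \ref{kernel}.

\medskip\noindent
{\em Proof of Lemma \ref{framelemma}.}
Let
$$\Delta=\left\lfloor\frac{\ln B}{2\sigma}\right\rfloor,\qquad
z=\left\lceil\frac{\ln B}{\sigma}\right\rceil,\qquad
a=\ln(\kappa mB\Delta),$$
where $\kappa>0$ is a small constant, chosen in Step 4. By (\ref{standing}),
$a=\lambda+O(\ln\lambda)$. Hence Lemma \ref{kernel} applies, with this value of
$a$, to the word length of each class.

\medskip\noindent
{\em Step 1: Generating the source from the frame.}
Draw, independently, a uniform node from each $\calW_b$, a uniform ordering
$\Pi$ of the classes, and $U=(U_0,\ldots,U_B)$, whose components are i.i.d.\
and uniform on $\{1,\ldots,\Delta\}$. Denote this collection by $\omega$. It
determines a frame $\bY$, whose $p$-th slot holds a word $\bw_p$ on an interval
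$I_p$ (excluding the tag). Let
$$u_p=\begin{cases}U_p-U_{p-1}-z&p\in\{1,B\},\\ U_p-U_{p-1}&1<p<B,\end{cases}$$
and define
$$F_\omega(\bx)=\prod_{p=1}^Bf_{u_p}(\bx_{I_p},\bw_p),\qquad
Z(\bx)=\bE_\omega F_\omega(\bx).$$
By (a), the measure $F_\omega\cdot P^N$ has mass at most one. Add to it the
multiple of $P^N$ that makes it a probability distribution, and draw
$\tilde{\bX}$ from this distribution. For a given $\omega$, the words $\bw_p$
come from different trees, and so, they are independent. The added mass thus
has a negligible mean. Each tag contributes at least $-C$ to the score, so (b)
gives
\begin{equation}
\label{planted}
\bE\{\imath(\tilde{\bX};\bY)\}\ge B\left(a-\tfrac12\ln\lambda-C\right)-2\sigma z
\ge B\,[\ln(mB)-\rho_n+\ln\kappa-C].
\end{equation}

It now suffices to couple $\tilde{\bX}$ with $\bX\sim P^N$, for each forest, so
that their Hamming distance has overall mean $O(B)$. Indeed, replacing
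$\tilde{\bX}$ by $\bX$ then changes (\ref{planted}) by $O(B)$, and the law of
$\omega$ is unaffected.

Norms and inner products below are w.r.t.\ $P^N$. The density of $\tilde{\bX}$
is $Z+1-\|Z\|_1$. By the Kantorovich--Rubinstein theorem, the least expected
Hamming distance is the supremum of $\langle\phi,Z-\|Z\|_1\rangle$ over all
$1$-Lipschitz functions $\phi$, and we may assume that $|\phi|\le N$. Let $T$
be the self-adjoint Markov operator that resamples each coordinate from $P$,
independently, with probability $\eta=(\ln\lambda)^3/\lambda$. Since
$|\phi-T\phi|\le\eta N$, the supremum is at most
$$\eta N\|Z-1\|_1+N\|TZ-1\|_1+N(1-\|Z\|_1).$$
The last term has a negligible mean, and $\eta N=O(B\ln^3\lambda)$. It remains
to prove that
\begin{equation}
\label{goals}
\bE\|TZ-1\|_1~\mbox{is negligible},\qquad\bE\|Z-1\|_1=O(B^{-1/4}).
\end{equation}

\medskip\noindent
{\em Step 2: The smoothed density.}
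Fix $(\Pi,U)$. Averaging $F_\omega$ over the nodes gives $\prod_pZ_p$, where
$Z_p(\bx)=m^{-1}\sum_{\bw}f_{u_p}(\bx_{I_p},\bw)$ and the sum runs over the $m$
available nodes of the class in slot $p$. The factors depend on disjoint sets
of coordinates, and $\|Z_p\|_1\le1$. Therefore,
$$\Big\|T\prod_pZ_p-1\Big\|_1\le\sum_p\|TZ_p-1\|_1.$$
Let $\bar Z_p$ be the average of $Z_p$ over the forest. By (a),
$\|\bar Z_p-1\|_1$ is negligible. Different trees are independent, and a tree
has at most $2^g$ nodes in a generation. Also, $T^2$ resamples each coordinate
with probability at least $\eta$. Thus, (c) gives
$$\bE\|TZ_p-T\bar Z_p\|_2^2\le\frac{2^g}{m}\,e^{a+C\ln^2\lambda}\,
[1-\eta(1-\beta')]^{\ell}\le e^{-\epsilon\ln^3\lambda}.$$
Averaging over $(\Pi,U)$ proves the first claim of (\ref{goals}).

\medskip\noindent
{\em Step 3: The second moment.}
Call $\bx\in\calX^N$ {\em good} if for all distinct
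$k,k'\in\{0,\ldots,N-\ell\}$,
$$\prod_{t=1}^\ell\chi(x_{k+t},x_{k'+t})\le(\beta')^{\ell/4}.$$
The $\ell$ pairs $\{k+t,k'+t\}$ are the edges of a union of paths, so at least
$\ell/2$ of them are mutually disjoint, and the product has mean at most
$(\beta')^{\ell/2}$ under $P^N$. By Markov's inequality and the union bound,
the vectors that are not good have negligible probability. Let $Z'=Z$ on good
vectors, and $Z'=0$ elsewhere. By (a), the average of $Z(\bx)$ over the forest
is at most one for every $\bx$. Hence $\bE\|Z-Z'\|_1$ and $1-\bE\|Z'\|_1$ are
negligible, and the second claim of (\ref{goals}) will follow from
\begin{equation}
\label{second}
\bE\|Z'\|_2^2\le1+O(B^{-1/2}).
\end{equation}

Write $Z^2=\bE_{\omega,\omega'}F_\omega F_{\omega'}$, with $\omega$ and
$\omega'$ independent. We fix $\Pi$ for the rest of the proof. Call slot $p$
{\em aligned} if its class starts at the same coordinate under $\Pi'$ as under
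$\Pi$. Since $\sum_b\alpha_b<\ell$, this class then occupies slot $p$ also
under $\Pi'$.

Given $\Pi'$, $U$, $U'$ and a good $\bx$, the average of
$F_\omega(\bx)F_{\omega'}(\bx)$ over the nodes and the forest is a product over
the classes. In each factor, the pairs of nodes in different trees contribute
at most one, by (a). If the slot is not aligned, then by (c), the pairs in a
common tree contribute at most
$2^gm^{-1}e^{a+C\ln^2\lambda}(\beta')^{\ell/4}$, which is negligible. If slot
$p$ is aligned, these pairs contribute a non-negative function of $\bx_{I_p}$.
Write the mean of this function under $P^N$ as
$$\Gamma_p=e^{\sigma(u_p+u_p')/2}\,\gamma_p(u_p,u_p').$$
For a given node, at most $2^i$ nodes of its generation have their last common
ancestor with it $i$ generations back. Hence, by (d),
\begin{equation}
\label{rowsum}
\sum_{u'}\gamma_p(u,u')\le\frac{Ce^a}{m}\sum_{i\ge0}2^i4^{-i}\le C\kappa B\Delta.
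\end{equation}
We now drop the restriction to good vectors and use the disjointness of the
intervals $I_p$. Up to a factor that differs negligibly from one,
$\bE\|Z'\|_2^2$ is then bounded by
\begin{equation}
\label{expand}
\bE\prod_{p~\mbox{\scriptsize aligned}}(1+\Gamma_p)
=1+\sum_{S\ne\emptyset}\Pr\{\mbox{all slots of $S$ are aligned}\}\cdot
\bE_{U,U'}\prod_{p\in S}\Gamma_p.
\end{equation}
Suppose that $S\subseteq\{1,\ldots,B\}$ has $k$ elements, forms $r$ maximal
runs of consecutive slots, and contains $\zeta\in\{0,1,2\}$ of the end slots,
$1$ and $B$. The sum of the $u_p$ telescopes along each run, so
$\sum_{p\in S}u_p\le r\Delta-\zeta z$, and the same holds for $u'$. Moreover,
$(u_p')_{p\in S}$ takes any given value with probability at most $\Delta^{-k}$.
Thus, (\ref{rowsum}) yields
\begin{equation}
\label{weight}
\bE_{U,U'}\prod_{p\in S}\Gamma_p\le B^{r/2-\zeta}(C\kappa B)^k.
\end{equation}

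\medskip\noindent
{\em Step 4: The probability of alignment.}
The complement of $S$ consists of $v=r+1-\zeta$ maximal runs, which we call
gaps. Let their sizes be $k_1\le\ldots\le k_v$. We claim that
\begin{equation}
\label{align}
\Pr\{\mbox{all slots of $S$ are aligned}\}\le
\left(\frac CB\right)^k\prod_{i<v}B^{-\min\{k_i,2\}}.
\end{equation}
First, $\Pi'$ must agree with $\Pi$ on $S$, which has probability
$(B-k)!/B!\le(e/B)^k$. This settles the case $v\le1$. Second, in each gap, the
sum of the $\alpha_b$ must be the same under both orderings. Fill the gaps in
increasing order of size. After the $i$-th gap, $i<v$, the number of classes
that remain is
$$M_i=k_{i+1}+\ldots+k_v\ge(B-k)(v-i)/v.$$
Once all but the last $\min\{k_i,2\}$ slots of this gap have been filled, at
most two ways of completing it give the required sum, by the choice of the
$\alpha_b$. The conditional probability of that sum is therefore at most
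$$2M_i^{-\min\{k_i,2\}}\le2(B/M_i)^2B^{-\min\{k_i,2\}}.$$
Since $v\le B-k$ and $v\le2k$,
$$\prod_{i<v}\frac{B}{M_i}\le
\left(\frac{B}{B-k}\right)^{B-k}\frac{v^{v-1}}{(v-1)!}\le e^{k+v}\le e^{3k},$$
and (\ref{align}) follows.

Choose $\kappa$ so that the product of (\ref{weight}) and (\ref{align}) is at
most
$$2^{-k}B^{r/2-\zeta}\prod_{i<v}B^{-\min\{k_i,2\}}.$$
The full set $S=\{1,\ldots,B\}$ contributes at most $B^{-3/2}$. Any other set
with $r$ runs is determined by the end slots that it contains, the lengths of
its runs, the place of a largest gap among the gaps, and the sizes of the other
$r-\zeta$ gaps. The sum of $2^{-k}$ over the run lengths is at most one, and
$\sum_{j=1}^BB^{-\min\{j,2\}}\le2/B$. The sum in (\ref{expand}) is therefore at
most
$$B^{-3/2}+4\sum_{r\ge1}(r+1)\left(\frac{2}{\sqrt B}\right)^r=O(B^{-1/2}).$$
This establishes (\ref{second}) and completes the proof of Lemma
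\ref{framelemma}.

\section{Main Result}
\label{main}

We now assemble frames into a reproduction vector with few phrases, and we show
that no reproduction vector does essentially better.

\begin{theorem}
\label{thm1}
Let $\bX$ be drawn from a finite-alphabet memoryless source, let $d$ be as in
Section \ref{nps}, and let $0<D<D_{\max}$. There exist $C,\epsilon>0$,
depending only on $(P,d,D)$, such that for all sufficiently large $n$, with
probability at least $1-e^{-\epsilon n/\ln^2n}$,
\begin{equation}
\label{mainbound}
\left|L_{\min}(\bX)-nR-\frac{nR}{\ln n}
\left(\frac12\ln\ln n-\ln\ln\ln n\right)\right|\le\frac{Cn}{\ln n}.
\end{equation}
\end{theorem}

By the Borel--Cantelli lemma, (\ref{mainbound}) holds almost surely for all
large $n$. Since $L_{\min}=O(n)$ always, it holds also for
$\bE\{L_{\min}(\bX)\}$. The proof concerns only the number of phrases, so the
theorem covers every encoding of the incremental parsing whose length is
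$c\ln c+O(c)$. We make no claim of uniformity in $(P,d,D)$, and the assumption
$D>0$ is essential, as the lossless case shows. The term $\rho_n$ grows very
slowly, so the theorem should not be read as a prediction for practical block
lengths.

\medskip\noindent
{\em Proof of Theorem \ref{thm1}.}
For a real constant $\theta$, let $c_n(\theta)$ be the largest integer $c$ with
$c(\ln c-\rho_n-\theta)\le nR$. For this $c$,
\begin{equation}
\label{cn}
c=\frac{nR}{\lambda}\left[1+O\left(\frac{\ln\lambda}{\lambda}\right)\right],
\qquad c\ln c=nR+\frac{nR}{\lambda}\,[\rho_n+\theta+o(1)].
\end{equation}
In view of (\ref{lzlength}), it suffices to show that for a large enough
constant $\theta$, with high probability,
\begin{equation}
\label{phrases}
c_n(-\theta)<\min_{\by\in\calS(\bX)}c(\by)\le c_n(\theta)+O(n/\lambda^2).
\end{equation}
The constants $C$ below do not depend on $\theta$.

\medskip\noindent
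{\em The converse part.}
Let $c=c_n(-\theta)$, where $\theta\ge1$, and let
$\calG=\{\by\in\calY^n:~c(\by)\le c\}$. For $\by\in\calG$, let $\xi_i$ be the
score of its $i$-th phrase against the corresponding segment of $\bX$. We
derive two inequalities that hold simultaneously for all $\by\in\calG$.

The first one says that the scores cannot often be much larger than $\ln c$.
The phrases of $\by$ form a prefix-closed dictionary of at most $c$ non-empty
words. There are at most $2^{J(c+1)}$ such dictionaries, because a tree is
specified by listing which children are present at each node. There are at most
$(en/c)^c$ partitions of $\{1,\ldots,n\}$ into at most $c$ intervals. For a
fixed dictionary and a fixed partition $\{I_i\}$, every $\by$ with this
dictionary and this partition satisfies
$$\exp\Big\{\sum_i[\xi_i-\ln c]_+\Big\}\le
\prod_i\Big(1+\frac1c\sum_{\bw}e^{\imath(\bX_{I_i};\bw)}\Big),$$
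where $\bw$ runs over the dictionary words of length $|I_i|$. By (\ref{kkt})
and independence, the right-hand side has mean at most $2^c$. Now,
$2^{J(c+1)}(2en/c)^c\le e^{2c\ln\lambda}$. Summing over dictionaries and
partitions and applying Markov's inequality, we find that with probability at
least $1-e^{-c}$,
\begin{equation}
\label{first}
\sum_i[\xi_i-\ln c]_+\le3c\ln\lambda\qquad\mbox{for all }\by\in\calG.
\end{equation}

The second inequality charges a price for keeping the scores near $\ln c$. Let
$\bw$ be any word over $\calY$, of any length, and let $\xi$ be its score
against a source segment. We claim that for $v\ge1$,
\begin{equation}
\label{anti}
\bE\left\{e^{\xi}\,1\{v\le\xi\le v+1\}\right\}\le C/\sqrt v.
\end{equation}
By (\ref{kkt}), the left-hand side is at most the probability of
$\{v\le\xi\le v+1\}$ when the source letters are independent with laws
proportional to $P(x)e^{\imath(x;w_t)}$. If $\imath(\cdot\,;y)$ is constant,
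then this constant is non-positive, again by (\ref{kkt}). Thus, unless the
event is empty, some letter $y$ with non-constant $\imath(\cdot\,;y)$ occurs in
$\bw$ at least $\epsilon v$ times. Conditioning on all other coordinates and
applying the Berry--Esseen theorem to these i.i.d.\ terms proves (\ref{anti}).

We sum (\ref{anti}) over unit intervals above $\frac12\ln c$, and we use
$\bE e^\xi\le1$ below this level. This gives
$$\bE\exp\left\{\xi-\frac{|\xi-\ln c|}{\ln\lambda}\right\}\le
\frac{C\ln\lambda}{\sqrt\lambda}+\exp\left\{-\frac{\ln c}{2\ln\lambda}\right\}
\le Ce^{-\rho_n}.$$
For a fixed $\by$, the $\xi_i$ are independent, and for $k\le c$, at most
$(Jc)^k$ vectors have $k$ phrases. Therefore,
$$\bE\sum_{\by\in\calG}\exp\Big\{\imath(\bX;\by)-
\frac{1}{\ln\lambda}\sum_i|\xi_i-\ln c|\Big\}\le
\sum_{k=1}^c(Cce^{-\rho_n})^k.$$
Hence, with probability at least $1-e^{-c}$,
\begin{equation}
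\label{secondineq}
\imath(\bX;\by)\le c(\ln c-\rho_n+C)+\frac{1}{\ln\lambda}\sum_i|\xi_i-\ln c|
\qquad\mbox{for all }\by\in\calG.
\end{equation}

By Hoeffding's inequality, $\sum_t\jmath(X_t)\ge nR-c$ with high probability.
Suppose that this holds, along with (\ref{first}) and (\ref{secondineq}), and
that some $\by\in\calG$ lies in $\calS(\bX)$. By (\ref{identity}),
$$\imath(\bX;\by)\ge nR-c\ge c(\ln c-\rho_n+\theta-1),$$
and so,
$$\sum_i|\xi_i-\ln c|=2\sum_i[\xi_i-\ln c]_++c(\by)\ln c-\imath(\bX;\by)
\le7c\ln\lambda.$$
Now (\ref{secondineq}) implies $\theta\le C+8$, which is false for large
$\theta$. This proves the left inequality of (\ref{phrases}).

\medskip\noindent
{\em The direct part.}
We use the forest of Section \ref{frame}. Assume for the moment that no two
trunks have the same first $\ell$ letters. For each node of generation $j<g$
and each $i=1,\ldots,q$, define two tags of length $i$. These are the
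length-$i$ prefixes of the two blocks that lead to the children of the node. If
these prefixes coincide, we change the last letter of the second tag to any
other letter. The reproduction vector consists of three parts.
\begin{enumerate}
\item A preamble, which lists the distinct non-empty prefixes of the trunks in
order of length.
\item For $j=0,\ldots,g-1$, and within each $j$ for $i=1,\ldots,q$, two
{\em rounds}. A round lists the words of all $BG2^j$ nodes of generation $j$,
in any order. Each word is followed by its first tag of length $i$ in the first
round, and by its second such tag in the second round.
\item A run of one letter, which completes the length to $n$.
\end{enumerate}
Each string listed in the first two parts is new, and it extends an earlier
one, or the empty string, by one letter. These strings are therefore exactly
the LZ phrases, whatever the order within the rounds.

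The rounds contain $c\dfn2qBG(2^g-1)$ phrases. Let $G$ be the largest integer
for which $c\le c_n(\theta)$. Then let $\ell$ be the largest integer for which
the total length of the rounds is at most $n-n/\lambda$. Increasing $\ell$ by
one adds $c$ to this length, so the rounds cover all but $O(c)$ coordinates.
Moreover,
\begin{equation}
\label{choice}
c(\ln c-\rho_n-\theta)=nR-O(\lambda^5),\qquad
\ell=\frac nc+O(\lambda^{0.3})=\frac{\lambda}{R}+O(\lambda^{0.3}),
\end{equation}
and (\ref{standing}) holds. The length of the preamble is at most
$BG(\ell+\alpha_B)^2=O(n/\lambda^2)$, and the last part has $O(\sqrt n)$
phrases. The total number of phrases is thus bounded by a deterministic number
$c'=c+O(n/\lambda^2)$.

To choose the order within a round of generation $j$, divide it into $G2^j$
frames and generate them one after another. Suppose that $m$ nodes of each
class have not yet been used in this round, and let $\calW_b$ be the set of
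these nodes in class $b$. If $m\ge G/\lambda$, draw the next frame from its
conditional distribution given the next source segment, according to Lemma
\ref{framelemma}. The source segments are disjoint, and their locations depend
only on the forest. Consequently, given the forest and all previous frames, the
selected nodes are independent and uniform on the sets $\calW_b$. By induction,
these sets are independent of the forest, and so (\ref{framescore}) applies to
every such frame.

When $m<G/\lambda$, complete the round arbitrarily. This concerns at most
$c/\lambda$ phrases altogether, each of which falls short of the per-phrase
bound in (\ref{framescore}) by $O(\lambda)$. The total loss is $O(c)$, as is
the loss from the coordinates outside the rounds. With $c_j=BG2^j$, the sum of
$\ln(mB)$ over the phrases of a round of generation $j$ is at least
$c_j(\ln c_j-1)$. The $c_j$ grow geometrically, so
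$\sum_j2qc_j\ln(c/c_j)=O(c)$. Therefore, the whole reproduction vector
satisfies
\begin{equation}
\label{total}
\bE\{\imath(\bX;\bY)\}\ge c(\ln c-\rho_n-C).
\end{equation}

We next remove the assumption on the trunks, which was needed only for the
parsing. Fix $R'$ with $R<R'<H(Q)$. By Hoeffding's inequality, a given trunk
shares its first $\ell$ letters with another trunk with probability at most
$e^{-\epsilon\ell}+BGe^{-\ell R'}$, which is negligible. Since $J^\ell>BG$, we
may overwrite the first $\ell$ letters in all such trees so as to make these
prefixes distinct. We form the preamble from the modified trunks, select the
frames using the original forest, and then substitute the modified letters.
Every tree is used equally often, so the expected fraction of modified letters
in the rounds is negligible, and (\ref{total}) remains valid.

For a large enough $\theta$, (\ref{choice}) and (\ref{total}) give
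$\bE\{\imath(\bX;\bY)\}\ge nR+c$. By (\ref{identity}),
$\bE\{d(\bX,\bY)\}\le nD-c/s$. The function
$$\Phi(\bx)=\min\{d(\bx,\by):~c(\by)\le c'\}$$
therefore has mean at most $nD-c/s$. It changes by at most $\max_{x,y}d(x,y)$
when one coordinate is altered. By McDiarmid's bounded-differences inequality,
$\Phi(\bX)\le nD$ with high probability. This proves the right inequality of
(\ref{phrases}) and completes the proof of Theorem \ref{thm1}.

\section{Random Coding under the Lempel--Ziv Distribution}
\label{rc}

The converse part above relies on the fact that a single vector with few
phrases must match the source. The quantity $L_{\rm rc}$ is not subject to this
restriction, since it collects the weights of all members of $\calS(\bx)$.

\begin{theorem}
\label{thm2}
Under the assumptions of Theorem \ref{thm1}, and with the length function
(\ref{lzlength}), there exist $C,\epsilon>0$ such that for all sufficiently
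large $n$, with probability at least $1-e^{-\epsilon n/\ln^2n}$,
$$nR+\frac{\epsilon n}{\ln n}\le L_{\rm rc}(\bX)\le nR+\frac{Cn}{\ln n}.$$
\end{theorem}

\noindent
{\em Proof of Theorem \ref{thm2}.}
For the upper bound, we use the pointwise bound on the lossless redundancy
(cf.\ \cite{Savari97}),
\begin{equation}
\label{savari}
LZ(\by)\le-\ln Q(\by)+O(n/\lambda),\qquad\by\in\calY_0^{k},~k\le n,
\end{equation}
whose proof is short. Let $Q_{\min}$ be the smallest positive value of $Q$. The
words with probability at least $p$ are the internal nodes of a full tree whose
leaves have probability at least $pQ_{\min}$. There are thus at most
$1/(pQ_{\min})$ of them. It follows that among distinct phrases, the $i$-th
most probable one has probability at most $1/(iQ_{\min})$. Multiplying these
bounds gives (\ref{savari}).

Let $k=n-\lceil n/\lambda\rceil$, and pass $X_1,\ldots,X_k$ through the channel
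$\pi(y|x)$. By Hoeffding's inequality, with high probability the output has
distortion at most $nD$ and score at most $nR$. By Markov's inequality, with
high probability over $\bX$, the set of such outputs has conditional
probability at least $1/2$, and hence $Q^k$-probability at least
$\frac12e^{-nR}$. Complete each of its members by $n-k$ letters of zero
distortion. The resulting vectors lie in $\calS(\bX)$, and the completion adds
$O(n/\lambda^2)$ phrases. By (\ref{savari}) and Kraft's inequality,
$W[\calS(\bX)]\ge e^{-nR-O(n/\lambda)}$.

For the lower bound, observe that the $i$-th phrase, unless it is the last one,
has only $(J-1)i+1$ possible values, whereas it is charged at least $\ln(iJ)$
nats. For $i\ge2$, the ratio $[(J-1)i+1]/(iJ)$ is at most $1-1/(2J)$, and so,
$$\sum_{\{\by:~c(\by)=j\}}e^{-LZ(\by)}\le\left(1-\frac1{2J}\right)^{j-2}.$$
A constant vector shows that the normalizing sum of $W$ is at least
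$e^{-O(\lambda\sqrt n)}$. Let $c=c_n(-\theta)$ be as in (\ref{phrases}). By
(\ref{kkt}), the random variable
$$V=\sum_{\{\by:~c(\by)>c\}}W(\by)e^{\imath(\bX;\by)}$$
has mean at most $e^{-c/(3J)}$. With high probability, three events occur:
$V\le e^{-2c/(9J)}$, $\sum_t\jmath(X_t)\ge nR-c/(9J)$, and every member of
$\calS(\bX)$ has more than $c$ phrases. Then, by (\ref{identity}),
$$W[\calS(\bX)]\le e^{-nR+c/(9J)}\,V\le e^{-nR-c/(9J)}.$$
In view of (\ref{cn}), this completes the proof of Theorem \ref{thm2}.

\medskip
Together, the two theorems give the exact form of (\ref{merhav}) for a
memoryless source with $0<D<D_{\max}$. With high probability,
$$L_{\min}(\bX)-L_{\rm rc}(\bX)=\frac{nR(D)}{\ln n}
\left[\frac12\ln\ln n-\ln\ln\ln n+O(1)\right].$$
Both parts of Theorem \ref{thm1} use the independence of the source letters and
the single-letter form of the score. We leave open whether the same expansion
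holds for sources with memory.

\end{document}
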